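\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cF}{\mathcal F}
\bibpunct{(}{)}{;}{a}{}{,}

\begin{document}

\begin{center}
{\large\bf Community Detection in Multi-Layer Stochastic Blockmodels:\\
Short Proofs of Consistency and Minimax Rates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Paul and Chen studied community detection in networks with several types of
edges. Their main results are the consistency of maximum likelihood in the
multi-layer stochastic blockmodel and in a restricted version of it, and the
minimax rate of misclassification. We give short, self-contained proofs of
these results. Consistency follows from Jensen's inequality and the triangle
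inequality. The minimax rate follows from a variance bound that holds for any
two distributions and an elementary comparison of two partitions. It needs no
condition on the magnitude of the edge probabilities and allows any bounded
imbalance of the communities. The proof also shows that the printed minimax
formula fails in two cases, namely three communities of unequal sizes, and
exactly equal sizes above the threshold for exact recovery. We obtain the
correct rate in both.

\vspace{4mm}
\noindent KEY WORDS: Community detection; Consistency; Hellinger distance;
Minimax rates; Multi-layer networks; Stochastic blockmodel.
\end{abstract}

\section{Introduction}

Many data sets record several kinds of relation among the same individuals.
Each kind gives one layer of a graph, and one would like to use all the layers
to find communities that they share. The usual model for this problem extends
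the stochastic blockmodel \citep{hll83} by giving each layer its own matrix of
connection probabilities.

For a single layer, \citet{cwa12} proved that maximum likelihood is consistent
when the number of communities grows, and \citet{zz16} studied the minimax
rate. \citet{hxa15} let the number of layers grow on a fixed set of nodes.
\citet{pc16}, henceforth PC, let nodes, layers and communities grow together.
They obtained consistency of the maximum likelihood estimator (MLE) and of a
restricted estimator (RMLE) in their Theorems 4 and 5, and the minimax rate in
their Theorem 6. We use the numbering of the arXiv version.

The consistency proofs in PC go through uniform concentration of the
likelihood and a refinement of partitions of the edge set. The minimax proof
imports from \citet{zz16} a reduction from global to local risk and several
counting lemmas. It also needs a central limit theorem with two cases, and a
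union bound summed separately in three regimes of signal strength.

Later work has simplified or extended parts of this theory. The simplest
reduction to testing that we know is that of \citet{gmzz18}, explained in
\citet{gm21}. The accompanying testing bound assumes vanishing edge
probabilities with a bounded ratio, and the upper bound still restricts the
imbalance to less than $\sqrt{5/3}$. That restriction persists in \citet{kz26}.
General edge distributions are treated by \citet{xjl20} and by \citet{adl20},
whose bounds for homogeneous models take about twenty pages to prove. See also
\citet{zl18} for sharper testing bounds and \citet{gk19} for risk bounds for
the MLE.

In this paper we prove all three theorems of PC from five short lemmas, without
quoting any result on blockmodels. The main simplifications are in the minimax
theorem. Lemma \ref{lem:test} replaces the central limit theorem and its cases
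by one inequality. Lemma \ref{lem:pairs} replaces the counting lemmas by the
triangle inequality, and removes the restriction on the imbalance. A single
summation then covers all signal strengths and all numbers of communities.
Where a printed statement needs correction, we say so after the corresponding
theorem.

Section 2 defines the models. Sections 3 and 4 state the results on consistency
and on minimax rates, and Section 5 concludes. The proofs, with the sources of
the ideas they use, are in the Appendix.

\section{Blockmodels in multi-layer settings}

There are $N$ nodes, $M$ layers and $K\ge2$ classes. We observe independent
variables $A_{ij}^{(m)}\sim \mathrm{Bernoulli}(P_{ij}^{(m)})$ for $i<j$ and
$m\le M$, and write $A_{ij}\in\{0,1\}^M$ for the vector attached to a pair. All
arrays are symmetric in $i,j$. An assignment is a vector
$z\in\{1,\ldots,K\}^N$, its class sizes are $N_1,\ldots,N_K$, and $\bar z$ is the
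true assignment.

Call $Q$ a \emph{block array for $z$} if $Q_{ij}^{(m)}$ depends only on
$z_i,z_j$ and $m$. The multi-layer stochastic blockmodel (MLSBM) consists of all
block arrays. The restricted model (RMLSBM) consists of those with
\[
\operatorname{logit}Q_{ij}^{(m)}=\pi_{z_iz_j}+\beta_m,\qquad
\sum_m\beta_m=0,\qquad |\pi_{ql}|,|\beta_m|\le C\log(MN^2).
\]
Write $Q(A)$ for the probability of the data under $Q$. The MLE $\hat z$ and the
RMLE $\hat z^R$ are the assignments obtained by maximizing $Q(A)$ over $(z,Q)$ in
the two models. The expected number of edges is
$L=\sum_m\sum_{i<j}P_{ij}^{(m)}$.

\section{Consistency}

In this section $P$ is a block array for $\bar z$. The error $N_e(z)$ counts the
nodes that do not belong to the most frequent true class within their class
under $z$.

\subsection{Preliminaries}

Let $D$ denote Kullback--Leibler divergence, and put
\[
h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2,\qquad
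H(P,Q)=\sum_m\sum_{i<j}h^2(P_{ij}^{(m)},Q_{ij}^{(m)}).
\]
By independence,
\begin{equation}\label{eq:aff}
E\sqrt{Q(A)/P(A)}=\prod_m\prod_{i<j}
\Big(1-\tfrac12h^2(P_{ij}^{(m)},Q_{ij}^{(m)})\Big)\le e^{-H(P,Q)/2}.
\end{equation}
Jensen's inequality then gives $H(P,Q)\le D(P\|Q)$.

We measure the separation of the classes by
\[
\sigma=\min_{i,j:\ \bar z_i\ne\bar z_j}\ \sum_m\sum_{k\ne i,j}
h^2(P_{ik}^{(m)},P_{jk}^{(m)}),
\]
and assume $\sigma>0$. PC use the following condition, with a rate $g$.
\begin{itemize}
\item[(S$_g$)] Every true class has size $\Omega(N/K)$. For any two classes and
any layer, there is a further class whose connection probabilities $p,q$ to
those two satisfy $D(p\|\frac{p+q}2)+D(q\|\frac{p+q}2)=\Omega(g)$, uniformly.
\end{itemize}
View $p,q$ as laws on $\{0,1\}$. Bounding $D$ by the $\chi^2$ divergence shows that
this sum is at most $\sum_x(p(x)-q(x))^2/(p(x)+q(x))\le2h^2(p,q)$. Hence
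\begin{equation}\label{eq:sep}
(\mathrm S_g)\quad\text{implies}\quad\sigma=\Omega(MNg/K).
\end{equation}
This remains true if the further class may be one of the first two, provided
that each class has at least two nodes.

\subsection{Main results}

\begin{thm}\label{thm:mle}
For all $N,M,K$,
\[
E\,N_e(\hat z)\le\frac{16}{\sigma}\,\{N\log K+MK(K+1)\log N\}.
\]
In particular, if $K=O(N^{1/2})$, $L=\omega(MN\log N)$ and {\rm(S$_g$)} holds with
$g=LK/(MN^2)$, then $N_e(\hat z)=o_P(N)$.
\end{thm}

PC reach this conclusion from $L=\omega(MN(\log N)^{3+\delta})$, with the edge
probabilities kept away from $0$ and $1$.

\begin{thm}\label{thm:rmle}
Let $B$ be the minimum of $D(P\|Q)$ over the RMLSBM, and let
$V=N\log K+K^2\log(MN^2)+2M\log N$. For all $N,M,K$,
\[
E\,N_e(\hat z^R)\le(8B+16V)/\sigma .
\]
In particular, if $B+V=o(L)$ and {\rm(S$_g$)} holds, then
$N_e(\hat z^R)=o_P(LK/(MNg))$.
\end{thm}

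The condition $V=o(L)$ holds in all five regimes of Theorem 5 of PC:
\begin{center}\footnotesize
\begin{tabular}{lllll}
\hline
&$M$&$K$&$L$ grows faster than&$V$\\ \hline
(i)&growing&$O(N^{1/2})$&$MN(\log N)^{3+\delta}$&$O(MN\log N)$\\
(ii)&$O(N)$&$O((MN)^{1/2-\epsilon})$&$MN(\log N)^{3+\delta}$&$O(MN\log N)$\\
(iii)&$o(N)$&$O(N^{1/2})$&$N(\log N)^{3+\delta}$&$O(N\log N)$\\
(iv)&$\omega(N)$&$O(N/(\log M\log N))$&$MN(\log N)^{1+\delta}$&$O(MN)$\\
(v)&$\omega(N)$&$O(N^{1/2})$&
$M(\log N)^{1+\delta}\min\{N,(\log M)^{2+\delta}\}$&$O(M\log N)$\\ \hline
\end{tabular}
\end{center}

PC deduce $B=o(L)$ from upper bounds on the $P_{ij}^{(m)}$ listed in their
Theorem 3. In each regime, however, the sum of those bounds contradicts the
growth required of $L$. In (i), for example, they give $L=O(MN\log N)$. We
therefore keep $B$ in the statement.

Some assumption on $B$ is needed. Take two equal classes and two layers, with
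within-class and between-class probabilities $(3/4,1/4)$ in one layer and
$(1/4,3/4)$ in the other. The restricted likelihood depends only on
$A^{(1)}+A^{(2)}$, whose law does not involve $\bar z$, and on the number of edges
in the first layer. With a fixed rule for ties, the RMLE thus lies in a list of
at most $N^2$ assignments that is independent of $\bar z$. For a uniformly random
balanced $\bar z$, all of them have $N_e\ge N/4$ with probability tending to one.

Finally, Theorems 4 and 5 of PC are worded conditionally. Their Theorem 5
assumes that $D(P\|Q)=o_P(L)$ for the best restricted block array $Q$ for
$\hat z^R$. Their Theorem 4 assumes that the profile log likelihood is uniformly
within $o_P(L)$ of its population version. As $\hat z$ maximizes the former, this
gives $D(P\|Q)=o_P(L)$ for the best block array $Q$ for $\hat z$. In this form both
theorems follow at once from $H\le D$, (\ref{eq:sep}) and Lemma \ref{lem:rows}.

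\section{Minimax rates}

Fix $s\ge1$. Let $\cZ$ be the set of assignments with all class sizes in
$[N/(sK),\,sN/K]$, and assume that it is not empty. Given
$0\le b^{(m)}<a^{(m)}\le N$, the parameter space $\Theta^{ML}$ consists of the pairs
$(\bar z,P)$ with $\bar z\in\cZ$ and
\[
P_{ij}^{(m)}\ge a^{(m)}/N\ \text{ if }\bar z_i=\bar z_j,\qquad
P_{ij}^{(m)}\le b^{(m)}/N\ \text{ if }\bar z_i\ne\bar z_j .
\]
The model is \emph{homogeneous} if equality holds throughout. In that case let
$f_1$ and $f_0$ be the laws of $A_{ij}$ within and between classes. Their R\'enyi
divergence of order $1/2$, assumed finite, is the sum of those of the layers:
\[
I=-2\log\sum_{x\in\{0,1\}^M}\sqrt{f_0(x)f_1(x)}=\sum_mI^{(m)}.
\]
Let $d(z,w)$ be the Hamming distance minimized over permutations of the labels.
It satisfies the triangle inequality. The minimax risk is
\[
R=\inf_{\hat z}\sup_{\Theta^{ML}}E\,d(\bar z,\hat z)/N,
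\]
where $\hat z$ now ranges over all estimators.

Two classes together contain at least $2N/(sK)$ nodes. They also contain all the
nodes that the other $K-2$ classes cannot hold. Their total size is therefore at
least
\[
\nu=\frac NK\max\Big\{\frac2s,\ K-(K-2)s\Big\}.
\]
Put $t=\nu I/2$. Explicitly,
\begin{equation}\label{eq:t}
t=\begin{cases}
NI/2,&K=2,\\
(3-s)NI/6,&K=3\text{ and }s\le2,\\
NI/(sK),&\text{otherwise.}
\end{cases}
\end{equation}

\begin{thm}\label{thm:minimax}
If $N/K\to\infty$ and $NI/(K\log K)\to\infty$, then
\[
R=\begin{cases}
\exp\{-(1+o(1))\,t\},&s>1,\\
\exp\{-(1+o(1))\max(t,\,2t-\log N)\},&s=1.
\end{cases}
\]
If $N\ge2K$ and $NI/K=O(1)$, then $R\ge c$ for a constant $c>0$.
\end{thm}

Theorem 6 of PC states, for $1\le s\le\sqrt{5/3}$, the exponent $NI/2$ for $K=2$ and
$NI/(sK)$ for $K\ge3$. The condition $N/K\to\infty$ is implicit there. It is used in
their proof and is automatic when $I=O(1)$. Some such condition is necessary,
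since $R=0$ when $N=K$. Theorem \ref{thm:minimax} gives their formula except in
two cases, in which it shows that the formula is false.
\begin{enumerate}
\item If $K=3$ and $1<s<2$, two classes cannot both have size $N/(3s)$, because
the third would be too large. For $s=1.2$ the exponent is $0.3\,NI$ rather than
$NI/3.6$.
\item If $s=1$, the sizes are known exactly and a single node cannot change
class. The printed formula then holds if and only if $t\le(1+o(1))\log N$.
\end{enumerate}
Both remarks apply to a single layer as well. That node-by-node lower bounds need
some freedom in the sizes is known: \citet{gm21} exclude $s=1$, and
\citet{lwy26} exclude known class sizes.

\section{Discussions}

Each upper bound in this paper comes from the expected square root of a
likelihood ratio. That expectation is at most one however sparse the layers are,
which is why no truncation or concentration inequality appears. The minimax
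proof uses the Bernoulli form of the edges only to pass from the homogeneous
model to $\Theta^{ML}$. For homogeneous models, Theorem \ref{thm:minimax}
therefore holds for any two laws $f_0,f_1$ on a finite set, including laws with
dependent layers. As in PC, the estimator that attains the rate uses
$a^{(m)},b^{(m)}$ and an exhaustive search.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\begin{center}APPENDIX\end{center}

\section*{Proofs of consistency results}

The first lemma is the standard risk bound for likelihood over a finite family
\citep{bc91,z06}. The second adapts an argument from the analysis of spectral
clustering \citep{rcy11,lr15}.

\begin{lem}\label{lem:finite}
Let $Q_0$ be a fixed array and $\cF$ a fixed finite set of arrays. If
$\hat Q\in\cF$ is chosen from the data so that $\hat Q(A)\ge Q_0(A)$, then
$E\,H(P,\hat Q)\le D(P\|Q_0)+2\log|\cF|$.
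\end{lem}

\begin{proof}
By (\ref{eq:aff}),
\[
E\Big[e^{H(P,\hat Q)/2}\sqrt{Q_0(A)/P(A)}\Big]
\le\sum_{Q\in\cF}e^{H(P,Q)/2}\,E\sqrt{Q(A)/P(A)}\le|\cF|.
\]
Take logarithms and apply Jensen's inequality.
\end{proof}

\begin{lem}\label{lem:rows}
If $Q$ is a block array for $z$, then $N_e(z)\le8H(P,Q)/\sigma$.
\end{lem}

\begin{proof}
Let $e_i=\sum_m\sum_{k\ne i}h^2(P_{ik}^{(m)},Q_{ik}^{(m)})$, so that
$\sum_ie_i=2H(P,Q)$. Suppose $z_i=z_j$ but $\bar z_i\ne\bar z_j$. Then
$Q_{ik}^{(m)}=Q_{jk}^{(m)}$ for $k\ne i,j$, and the Euclidean triangle inequality
gives $\sqrt\sigma\le\sqrt{e_i}+\sqrt{e_j}$. So within each class of $z$, the nodes with
$e_i<\sigma/4$ all have the same true class. At most $8H(P,Q)/\sigma$ nodes have
$e_i\ge\sigma/4$.
\end{proof}

\subsection*{Proofs of Theorems \ref{thm:mle} and \ref{thm:rmle}}

We count the possible fitted arrays $\hat Q$, as \citet{cwa12} and PC do. In the
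MLSBM, $\hat Q$ is determined by the assignment and by $MK(K+1)/2$ edge counts,
each with at most $N^2$ values. So $\log|\cF|\le N\log K+MK(K+1)\log N$, and we take
$Q_0=P$.

In the RMLSBM, the likelihood for a given assignment depends on $A$ only through
at most $K^2$ block totals, each with at most $MN^2$ values, and $M$ layer totals,
each with at most $N^2$ values. Fix one maximizing array for each assignment and
each value of the totals. Then $\log|\cF|\le V$, and we take a restricted array
$Q_0$ with $D(P\|Q_0)=B$.

In both cases Lemmas \ref{lem:finite} and \ref{lem:rows} give the stated
inequality. The asymptotic statements follow from (\ref{eq:sep}) and Markov's
inequality. \qed

\section*{Proofs of minimax results}

\subsection*{Proof of Theorem \ref{thm:minimax}}

Write $n_0=N/(sK)$, so that $2n_0\le\nu\le2N/K$. Under the first set of hypotheses,
$n_0\to\infty$, $t\asymp n_0I\to\infty$ and $\log K=o(t)$. We fix
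$0<\epsilon\le1/(2s)$, take $N$ large, and let $\epsilon\to0$ at the end.

\subsubsection*{Lower bound}

Here we use only homogeneous models. The \emph{overlap} of two laws $F,G$ is
$\sum_x\min\{F(x),G(x)\}$. With equal prior weights, any test between them errs
with probability at least half the overlap. Discarding observations cannot
decrease the overlap. Define the decreasing function
\[
\eta(x)=\exp\Big\{-xI-\sqrt{x(2I+I^2)}\Big\}.
\]
If $x\to\infty$ and $xI\to\infty$, then $\eta(x)=e^{-(1+o(1))xI}$.

The next proof tilts the two laws and uses a second moment, a method that goes
back to \citet{sgb67}. \citet{adl20} also use this moment and compare it with $I$.
The bound $2I+I^2$ lets us treat small and large $I$ together.

\begin{lem}\label{lem:test}
The overlap of $(f_1\otimes f_0)^{\otimes n}$ and $(f_0\otimes f_1)^{\otimes n}$ is at
least $\eta(n)$.
\end{lem}

\begin{proof}
Put $u=f_1\otimes f_0$ and $v=f_0\otimes f_1$. Under the probability law
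$e^I\sqrt{uv}$, let $Y=\frac12\log(u/v)$ and $\tau^2=EY^2$. Exchanging the two
coordinates shows that $Y$ is symmetric, so $EY=0$ and $E\cosh Y=Ee^Y\le e^I$. Hence
\[
\sqrt{1+\tau^2}-1\le\log\cosh\tau\le\log E\cosh Y\le I.
\]
The first inequality comes from integrating $x/\sqrt{1+x^2}\le\tanh x$, which is
equivalent to $x\le\sinh x$. The second is Jensen's inequality for the convex
function $\cosh\sqrt x$. Thus $\tau^2\le2I+I^2$. For independent copies $Y_i$ of $Y$,
the overlap equals
\[
e^{-nI}\,E\,e^{-|Y_1+\cdots+Y_n|}\ge e^{-nI-E|Y_1+\cdots+Y_n|}\ge e^{-nI-\tau\sqrt n}.
\qedhere
\]
\end{proof}

The next lemma is the method of \citet{a83}. Fixing most labels to remove the
permutation from the loss is the device of \citet{gmzz18}.

\begin{lem}\label{lem:cube}
Fix the labels outside disjoint sets $S_1,\ldots,S_U$, and draw the labels on these
sets at random. Suppose that the resulting $z$ always lies in $\cZ$ and has at least
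half of each class outside $\bigcup_uS_u$. Suppose also that, for each $u$, any guess
of the labels on $S_u$ from $A$ and all other labels is wrong with probability at
least $p$. Then $R\ge Up/(2N)$.
\end{lem}

\begin{proof}
Let $\cC$ be the set of possible $z$. For $z,w\in\cC$, at least half of each class of
$z$ keeps its label in $w$. No permutation can improve this agreement, so $d$ is the
Hamming distance on $\cC$. Given an estimator $\hat z$, let $w\in\cC$ be nearest to
it. Then $d(z,w)\le2d(z,\hat z)$. Since $w$ is wrong on each $S_u$ with probability at
least $p$, we have $E\,d(z,w)\ge Up$.
\end{proof}

We apply the lemma three times. The sets are always labelled independently and
uniformly among the choices described.

\medskip\noindent\emph{The case $s>1$.}
Give classes 1 and 2 the size $\nu/2$, and divide the remaining $N-\nu$ equally among
the other classes. These real numbers lie in $[n_0,sN/K]$. Move each of them a
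fraction $\epsilon$ of the way to $N/K$, and round up or down to integers with sum
$N$. Every size is now at distance at least
$k=\lfloor\epsilon(1-1/s)N/K\rfloor-1$ from both ends of the interval, and
$k\le n_0/2$. Take as the sets $k$ single nodes of class 1, each free to have label 1
or 2.

Classes 1 and 2 never exceed $x=\nu/2+2\epsilon N/K$ in size. Changing the label of a
free node exchanges $f_0$ and $f_1$ on its pairs with these two classes, and changes
nothing else. Lemma \ref{lem:test} therefore gives $p=\eta(x)/2$. Since
$N/k=O(K)$,
\[
R\ge\frac{k\,\eta(x)}{4N}\ge e^{-(1+2s\epsilon+o(1))t}.
\]

\medskip\noindent\emph{The case $NI/K=O(1)$.}
Let $n=\lfloor N/K\rfloor\ge2$ and take class sizes as equal as possible. They are
allowed because $\cZ$ is not empty. Form $\lfloor K/2\rfloor$ disjoint pairs of
classes. In each, choose $\lfloor n/2\rfloor$ disjoint sets $\{i,j\}$ with one node from
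either class, and let $i,j$ keep or swap their labels. A swap changes the law of
$(A_{ik},A_{jk})$ from $f_1\otimes f_0$ to $f_0\otimes f_1$, or conversely, for at most
$2n$ nodes $k$, and changes nothing else. So
\[
R\ge\lfloor K/2\rfloor\lfloor n/2\rfloor\,\eta(2n)/(4N),
\]
which is bounded away from zero because $nI=O(1)$.

\medskip\noindent\emph{The case $s=1$.}
As in the converse of \citet{abh16}, we look for one ambiguous node in each of two
classes. Put $n=N/K$, $\rho=\eta(n)=e^{-(1+o(1))t}$ and
$k=\lfloor\min(\epsilon n,1/\rho)\rfloor$. Choose $\lfloor n/(2k)\rfloor\ge n/(4k)$
disjoint sets, each with $k$ nodes from class 1 and $k$ from class 2. On each set
allow every labelling with $k$ ones and $k$ twos.

Fix one set $S$ and the labels outside it. For $i\in S$, the vector
$(A_{ij})_{j\notin S}$ has a law $F_1$ or $F_2$ according to the label of $i$. By Lemma
\ref{lem:test} their overlap is at least $\rho$, so $F_q=\rho G+(1-\rho)F_q'$ for some
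laws $G,F_1',F_2'$. We may thus generate the data by marking each $i\in S$
independently with probability $\rho$, and drawing its vector from $G$ if it is
marked and from $F'_{z_i}$ otherwise.

Reveal the marks and the labels of the unmarked nodes, which can only help the
guess. Exactly one node of each label is marked with probability
$\{k\rho(1-\rho)^{k-1}\}^2\ge(k\rho/e)^2$. In that event two equally likely labellings
remain. They differ by a swap, and only the pairs inside $S$ distinguish them. Hence
we may take $p=(k\rho/e)^2\eta(2k)/2$, and
\[
R\ge\frac{k\rho^2\eta(2k)}{16e^2K}
\ge\frac{\min(\epsilon n\rho^2,\rho)\,\eta(2\epsilon n)}{32e^2K}
=e^{-\max(t,\,2t-\log N)-(2\epsilon+o(1))t}.
\]

\subsubsection*{Upper bound}

Let $\Delta(z,w)$ be the number of pairs of nodes that share a class under exactly
one of $z,w$. \citet{zz16} bound the split pairs and the merged pairs separately.
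Like \citet{adl20}, we use only their total.

\begin{lem}\label{lem:pairs}
If $z,w\in\cZ$ and $d=d(z,w)$, then $\Delta(z,w)\ge d\max(\nu-d,\ n_0/2)$.
\end{lem}

\begin{proof}
Relabel $w$ so that it differs from $z$ at exactly $d$ nodes. Each such node $i$ forms
a counted pair with every $j$ for which $z_j=w_j\in\{z_i,w_i\}$. There are at least
$\nu-d$ such $j$, so $\Delta\ge d(\nu-d)$.

Let $C_i$ and $C_i'$ be the classes containing $i$ under $z$ and $w$, so that
$\sum_i|C_i\triangle C_i'|=2\Delta$. Call $i$ good if $|C_i\triangle C_i'|<n_0$. Two
distinct classes of one assignment have a symmetric difference of size at least
$2n_0$. For good $i,j$, the triangle inequality therefore shows that $C_i=C_j$ if and
only if $C_i'=C_j'$. So some permutation of the labels makes $z$ and $w$ agree on all
good nodes. At most $2\Delta/n_0$ nodes are not good, whence $d\le2\Delta/n_0$.
\end{proof}

We use the estimator and the Chernoff bound of \citet{zz16} and PC. Let $\hat z$
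maximize over $\cZ$ the homogeneous likelihood
\[
W(z)=\prod_{i<j:\,z_i=z_j}f_1(A_{ij})\prod_{i<j:\,z_i\ne z_j}f_0(A_{ij}).
\]
Fix any $(\bar z,P)\in\Theta^{ML}$. The ratio $f_1/f_0$ increases in each coordinate. For
a pair in different true classes, the mean of $\sqrt{f_1(A_{ij})/f_0(A_{ij})}$ is
therefore at most its mean under $f_0$, which is $e^{-I/2}$. The same bound holds for
the reciprocal when the pair lies in one true class. By independence,
\[
\Pr\{W(z)\ge W(\bar z)\}\le E\sqrt{W(z)/W(\bar z)}\le e^{-I\Delta(\bar z,z)/2}.
\]
Up to relabelling, at most $\binom NdK^d\le(eNK/d)^d$ assignments lie at distance
$d\ge1$ from $\bar z$. Put $\hat d=d(\bar z,\hat z)$. Lemma \ref{lem:pairs} gives
\[
\Pr(\hat d=d)\le x_d^{\,d},\qquad
x_d=\frac{eNK}{d}\exp\Big\{-\frac I2\max(\nu-d,\ n_0/2)\Big\}.
\]
For $d>\epsilon\nu$ we have $eNK/d=O(K^2)$, so $x_d\le e^{-n_0I/8}$. Summing the geometric
series gives $\Pr(\hat d>\epsilon\nu)\le2e^{-\epsilon n_0t/4}\le e^{-2t}$. For
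$d\le\epsilon\nu$ we have $x_d\le\lambda/d$, where $\lambda=eNKe^{-(1-\epsilon)t}$. Hence
\begin{equation}\label{eq:sum}
E\hat d\le2\lambda+\sum_{d>2\lambda}\lambda(\lambda/d)^{d-1}+Ne^{-2t}
\le4\lambda+Ne^{-2t}.
\end{equation}
Dividing by $N$ gives $R\le e^{-(1-\epsilon-o(1))t}$ for every $s\ge1$.

If $s=1$, all classes have the same size, so $\hat d\ne1$. For $\lambda\le1$, the values
$d\le\epsilon\nu$ then contribute at most $\sum_{d\ge2}d(\lambda/d)^d\le\lambda^2$ to
$E\hat d$. Together with (\ref{eq:sum}) for $\lambda>1$, this gives
$E\hat d\le4\lambda^2+Ne^{-2t}$. So we also have $R\le Ne^{-2(1-\epsilon-o(1))t}$.

As $\epsilon\to0$, the exponents in the upper and lower bounds agree. \qed

\end{document}
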